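# Optimality of Incremental Planning in Fixed and Changing MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that an agent can explore optimally by keeping track of how long each action has gone untried. Incremental Q-learning, due to Even-Dar and Mansour, promotes the actions it does not take, and we prove that its learning time can be a tower of exponentials. We then study *incremental planning*, a deterministic algorithm that treats promotions as rewards. Without confidence bounds or count-based bonuses, its regret has the minimax leading term up to an absolute constant. A second version handles MDPs that change between episodes. Its regret depends only on the changes along the paths of the policies it competes with, and the rest of the MDP may change arbitrarily in every episode. In the bandit case, no deterministic strategy has a better tradeoff between the cost of exploring and the cost of a change, up to a logarithm.

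## 1 Introduction

A learning agent must decide when to return to an action that looks bad. It can do so at random, or it can add a bonus that shrinks with the number of trials. Count-based bonuses are well understood. They give minimax regret up to logarithms [6, 14, 25], and recent work addresses the remaining logarithmic gap [24].

A third option is *recency*: favor an action according to the time since its last trial. Sutton introduced such a bonus in the algorithm now called Dyna-Q+, in order to cope with a changing environment [19]. Even-Dar and Mansour [8] used a linearly growing *promotion* as a deterministic substitute for $\epsilon$-greedy exploration. They proved convergence in the limit, and left its theoretical relation to randomized exploration for future work. Recency bonuses have regret guarantees in bandits [17], but we know of none in general MDPs.

We first show that the algorithm of [8] can be extremely slow. We then make two changes. Every state-action pair is promoted, whether or not its state is visited, and the agent plans to collect the promotions. Below, $X$ is the number of pairs, $K$ is the number of episodes, $H$ is their length, and the return of an episode is at most 1.

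Our first main result (Theorem 4.6) is that the resulting algorithm has expected regret $O(\sqrt{XK})$, plus a term that is polylogarithmic in $K$. The leading term matches the lower bound for all algorithms [7] up to a constant. The algorithm needs neither $K$ nor a confidence level. The closest count-based method is that of Lee and Oh [14], whose bonus is inversely proportional to the count. Our proof shows that a promotion dominates such a bonus on average over time, although it can be far smaller in any given episode.

Our second main result (Theorem 5.6) concerns changing MDPs. The bounds we know of charge for changes anywhere in the MDP, through their number or their total size [13, 15, 22]. They become trivial if a single irrelevant pair changes substantially in every episode. Some restriction is necessary, since fully adversarial transitions force an exponential dependence on $H$ [20]. We prove a regret bound of
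$$O\big(\sqrt{\Gamma X\Lambda K\ln (2K)}\big),$$
where $\Gamma$ bounds the number of successors of a pair. The quantity $\Lambda$ counts only changes on the path of the competing policy, weighted by the probability of meeting them. For bandits, randomized algorithms can ignore changes that do not affect the best action [1, 4, 18]. To our knowledge, ours is the first dynamic regret bound for MDPs that ignores all changes off the competitor's path.

Finally, we identify a cost of derandomization. Our second algorithm is tuned with a bound on $\Lambda$, and Theorem 6.1 shows that every deterministic strategy needs such knowledge.

Unlike the algorithms of [8], ours are model-based and episodic. The lower-order term in Theorem 4.6 is also much larger than the best known for count-based methods [25].

## 2 The Model

**Definition 2.1** *An episodic MDP has a finite set of states $S=S_1\cup\dots\cup S_H$, divided into layers, a finite set of actions $A$, and a start state $s_1\in S_1$. Let $S_{H+1}=\{\bot\}$. Executing a pair $x=(s,a)$ with $s\in S_h$ produces a random outcome $(r,s')\in[0,1]\times S_{h+1}$, consisting of a reward and a next state. The rewards along any trajectory, from any state, sum to at most 1.*

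Let $X=|S||A|$. We write $r(x)$ for the mean reward, $P_x$ for the distribution of the next state, and $P_xf=\sum_{s'}P_x(s')f(s')$. The support of every $P_x$ has size at most $\Gamma$. We write $y_+=\max\{y,0\}$, and $O(\cdot)$ hides only absolute constants.

A policy maps states to actions. Its value functions are $V^\pi$ and $Q^\pi$, and every value function is zero at $\bot$. Let $\mu^\pi(x)$ be the probability that $\pi$ executes $x$ in an episode, so that $\sum_x\mu^\pi(x)=H$. For an optimal policy $\pi^*$ we write $V^*$, $Q^*$ and $\mu^*$. An algorithm that follows $\pi_k$ in episode $k$ has *regret*
$$R_K=E\sum_{k=1}^K\big(V^*(s_1)-V^{\pi_k}(s_1)\big).$$

The common model with $S_0$ states per step and rewards in $[0,1]$ reduces to ours after dividing the rewards by $H$. Its minimax lower bound $\Omega(\sqrt{H^3S_0|A|K})$ [7] then becomes $\Omega(\sqrt{XK})$.

Let $\sigma^2(x)$ be the variance of $r+V^*(s')$ when $x$ is executed. We need a form of the total variance bound (compare [6]).

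**Lemma 2.2** *For every policy $\pi$ we have $\sum_x\mu^\pi(x)\sigma^2(x)\le1$.*

**Proof:** Along a trajectory of $\pi$, let $G_h=1-r_1-\dots-r_{h-1}-V^*(s_h)\in[0,1]$. Given the past and the pair $x_h$ executed at step $h$, the variable $G_{h+1}$ has mean at least $G_h$ and variance $\sigma^2(x_h)$. Hence $EG_{h+1}^2\ge EG_h^2+E\sigma^2(x_h)$. Sum over $h$. **Q.E.D.**

## 3 Incremental Q-Learning

Incremental Q-learning [8] maintains the usual Q-learning estimates and a promotion for each pair, initially zero. It executes an action that maximizes the estimate plus the promotion. The promotion of that action is reset to zero. Every other action of the current state is promoted by $\psi(n)>0$, where $n$ is the number of times it has been executed in that state.

Corollary 5.3 of [8] considers the learning rate $1/n$ and $\psi(n)=e^{-n}$. We run the algorithm on an episodic MDP, without discounting, with learning rate $1/n$, zero initial estimates, and ties broken in a fixed order. Chains are the classical hard case for local exploration [23], and here the delay compounds along the chain.

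**Theorem 3.1** *For every $H$ there is a deterministic MDP with two actions and at most $2H$ states in which incremental Q-learning loses at least $1/2$ in every episode before episode $2^H$, for any $\psi$. For $\psi(n)=e^{-n}$, the number $2^H$ can be replaced by a tower of twos of height $H-\lceil\log_2(4\ln(2eH))\rceil$.*

**Proof:** The actions are *quit* and *go*, named so that ties favor *quit*. There is a chain of states $s_1,\dots,s_H$. In $s_h$, *quit* pays $q_h=(H+1-h)/(2H)$ and leads to a second chain in which all rewards are zero. The action *go* pays zero and leads to $s_{h+1}$, except that in $s_H$ it pays 1 and ends the episode.

Let $K_0$ be the first episode in which the reward 1 is received. Every earlier episode loses at least $1/2$, so we may assume that $K_0$ is finite.

Until that reward is received, backward induction gives $Q(s_h,go)\le q_{h+1}$, where $q_{H+1}=0$. The first visit to $s_h$ executes *quit*, and afterwards $Q(s_h,quit)=q_h$. So *go* is executed only when its promotion is at least $1/(2H)$.

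Let $v_h$ be the number of visits to $s_h$ in episodes $1,\dots,K_0$, and let $v_{H+1}=1$. Then *go* is executed $v_{h+1}$ times in $s_h$. Its promotion is rebuilt from zero before each of these executions, including the last. Therefore
$$v_h\ge2v_{h+1}\qquad\text{and}\qquad v_h\ge\frac1{2H\psi(v_{h+1}-1)}.$$
The first inequality gives $K_0=v_1\ge2^H$. For $\psi(n)=e^{-n}$, the second gives $v_h\ge2^{v_{h+1}}$ whenever $v_{h+1}\ge4\ln(2eH)$. By the first, this condition holds for all but the last $\lceil\log_2(4\ln(2eH))\rceil$ values of $h$. **Q.E.D.**

## 4 Incremental Planning

Let $\psi_k=1/\sqrt{Xk}$. The promotion of a pair starts at $B_0(x)=0$ and evolves by
$$B_k(x)=\begin{cases}\psi_k&\text{if $x$ was executed in episode $k-1$,}\\ B_{k-1}(x)+\psi_k&\text{otherwise.}\end{cases}$$
Let $n_k(x)$ be the number of executions of $x$ before episode $k$. Let $\hat r_k(x)$ and $\hat P_{k,x}$ be their empirical mean reward and next-state distribution. If $n_k(x)=0$, use reward zero and any distribution on the next layer.

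*Incremental planning* computes, backwards over the layers,
$$Q_k(x)=\min\big\{2,\ \hat r_k(x)+B_k(x)+\hat P_{k,x}V_k\big\},\qquad V_k(s)=\max_aQ_k(s,a),$$
and follows a greedy policy $\pi_k$ in episode $k$.

The first lemma is the main idea of the analysis. It is a deterministic form of the inspection paradox: promotions are small on average over executions, and large on average over time. We fix a pair and omit it from the notation. Let
$$\bar B_k=\min\Big\{B_k,\frac1H\Big\},\qquad b_k=\min\Big\{\frac{k\psi_k}{n_k+1},\frac1H\Big\}.$$

**Lemma 4.1** *For any pattern of executions of the pair:*

1. *The sum of $B_k$ over the episodes $k\le K$ in which it is executed is at most $\sum_{k\le K}\psi_k$.*
2. *For every $y>0$, at most $(n_k+1)y/\psi_k$ episodes $j\le k$ have $B_j\le y$.*
3. *For every $k$ we have $\sum_{k/2<j\le k}\bar B_j\ge kb_k/16$.*
4. *We have $\sum_{k\le K}b_k\le16\sum_{k\le K}\bar B_k$.*

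**Proof:** Each increment $\psi_k$ is collected at most once, which gives the first claim.

The executions split the episodes $1,\dots,k$ into $n_k+1$ runs. In the $i$-th episode of a run the promotion is at least $i\psi_k$. This gives the second claim.

Take $y=k\psi_k/(4(n_k+1))$. The interval $(k/2,k]$ contains at least $k/2$ episodes, and at most $k/4$ of them have $B_j\le y$. The others have $\bar B_j\ge b_k/4$, which gives the third claim.

For the fourth, divide the third by $k$, sum over $k$, and use $\sum_{k=j}^{2j-1}1/k\le1$. **Q.E.D.**

Next we bound the sampling error. We may draw an independent sequence of outcomes for each pair in advance. Let $\xi_n(x)$ be the average of $r+V^*(s')-Q^*(x)$ over its first $n$ outcomes. As in the bandit analysis of [3], we avoid logarithms by bounding the expected excess of the error over a threshold.

**Lemma 4.2** *For every pair, every $\lambda>0$ and every $\theta\in(0,1]$,*
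$$E\sup_{n\ge1}\Big(|\xi_n|-\frac\lambda n\Big)_+\le\frac{2\sigma^2}\lambda+2e^{-\lambda},\qquad\sum_{n\ge1}E\big(|\xi_n|-\theta\sigma^2\big)_+\le\frac{18}\theta.$$

**Proof:** Assume $\sigma>0$, since otherwise $\xi_n=0$. The averaged variables have mean zero and absolute value at most 1. As $e^y\le1+y+y^2$ for $|y|\le1$, both processes $\exp(\pm tn\xi_n-nt^2\sigma^2)$ are supermartingales for $t\in[0,1]$.

Take $t=\min\{1,y/\sigma^2\}$. By the maximal inequality, the supremum exceeds $y$ with probability at most $2e^{-t\lambda}\le2e^{-\lambda y/\sigma^2}+2e^{-\lambda}$. Integrating over $y\in[0,1]$ gives the first bound.

For the second, let $N=(\theta\sigma)^{-2}$. The terms with $n\le N$ sum to at most $\sum_{n\le N}\sigma/\sqrt n\le2/\theta$. Taking $t=\theta/2$ gives
$$\Pr\big[|\xi_n|>\theta\sigma^2+y\big]\le2e^{-n/(4N)}e^{-n\theta y/2}.$$
So each term with $n>N$ is at most $4e^{-n/(4N)}/(N\theta)$, and these terms sum to at most $16/\theta$. **Q.E.D.**

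Fix $K$, and let $\ell=\ln(4X\Gamma K^2)$ and $m=4H\Gamma\ell$. Let $\mathcal E$ be the event that the following hold for every pair and every $1\le n\le K$:

- $|\xi_n|\le\sqrt{\ell/n}$.
- Every successor of probability $p$ has frequency within $\sqrt{2p\ell/n}+\ell/n$ of $p$ among the first $n$ outcomes.

By the inequalities of Hoeffding and Bernstein, $\Pr[\mathcal E]\ge1-1/K$. Define
$$U_k=V_k-V^*\in[-1,2],\qquad e_k(x)=\min\Big\{3,\ |\xi_{n_k(x)}(x)|+\frac m{n_k(x)}\Big\},$$
with $e_k(x)=3$ if $n_k(x)=0$. On $\mathcal E$, for all $k\le K$ and all $x$,
$$\big|\hat r_k(x)+\hat P_{k,x}V_k-Q^*(x)-P_xU_k\big|\le e_k(x)+\frac{P_x|U_k|}{2H}.\tag{1}$$
Indeed, the left side equals $|\hat r_k(x)-r(x)+(\hat P_{k,x}-P_x)V_k|$, which is at most 3. For $n=n_k(x)\ge1$ it also equals $|\xi_n+(\hat P_{k,x}-P_x)U_k|$. Now apply $\sqrt{2p\ell/n}+\ell/n\le p/(2H)+2H\ell/n$ to each successor.

Let $C_k=\sum_x\mu^{\pi_k}(x)(B_k(x)+e_k(x))$. The next lemma keeps the sign of $U_k(s_1)$, so that optimistic episodes can compensate for pessimistic ones.

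**Lemma 4.3** *On $\mathcal E$, for every $k\le K$ we have $V^*(s_1)-V^{\pi_k}(s_1)\le6C_k-2U_k(s_1)$.*

**Proof:** We omit the index $k$. Expectations are over a trajectory of $\pi_k$ in the true MDP, with the estimates held fixed. Let $\Delta_h=V^*(s_h)-Q^*(x_h)\ge0$. The quantity to be bounded is $E\sum_h\Delta_h$. Since the policy is greedy, (1) gives
$$U(s_h)+\Delta_h=Q(x_h)-Q^*(x_h)\le B(x_h)+e(x_h)+P_{x_h}U+\frac{P_{x_h}|U|}{2H}.\tag{2}$$
We have $U+|U|/(2H)\le(1+\frac1{2H})U_+$ and $(1+\frac1{2H})^H\le2$. Iterating (2) therefore gives $EU_+(s_h)\le2C$ for every $h$.

Let $\bar U=\max_hE|U(s_h)|$. Summing (2) over the steps before $h$, we get
$$U(s_1)+E\sum_{j<h}\Delta_j\le C+\bar U/2+EU(s_h).\tag{3}$$
Hence
$$E|U(s_h)|=2EU_+(s_h)-EU(s_h)\le5C+\bar U/2-U(s_1).$$
Maximizing over $h$ gives $\bar U/2\le5C-U(s_1)$. Substitute this in (3) with $h=H+1$. **Q.E.D.**

We now bound $-U_k(s_1)$ by a sum whose weights do not depend on $k$. Let
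$$g_k(x)=3e_k(x)\,\mathbf 1\{B_k(x)\le4\}-\bar B_k(x)/2.$$

**Lemma 4.4** *On $\mathcal E$, for every $k\le K$ we have $-U_k(s_1)\le\sum_x\mu^*(x)g_k(x)$.*

**Proof:** Again omit $k$. Let $p=(e-B)_+$ and $q=\min\{(B-e)_+,1/H\}$, so that $e-B\le p-q$. For $x=(s,\pi^*(s))$ define
$$Y(s)=p(x)+\Big(1+\frac1{2H}\Big)P_xY,\qquad Z(s)=q(x)+\Big(1-\frac1{2H}\Big)P_xZ,$$
with $Y(\bot)=Z(\bot)=0$. Then $Y\ge0$ and $0\le Z\le1$.

We show by backward induction that $-U\le Y-Z$. If $Q(x)=2$, then $-U(s)\le-1$ and the claim holds. Otherwise, let $\varphi(w)=w+|w|/(2H)$, which is increasing. By (1) and the inductive hypothesis,
$$-U(s)\le Q^*(x)-Q(x)\le e(x)-B(x)+P_x\varphi(-U)\le p(x)-q(x)+P_x\varphi(Y-Z).$$
Since $|Y-Z|\le Y+Z$, the last expression is at most $Y(s)-Z(s)$.

Unrolling $Y$ and $Z$, and using $(1-\frac1{2H})^H\ge\frac12$, we obtain
$$-U(s_1)\le\sum_x\mu^*(x)\big(2p(x)-q(x)/2\big).$$
If $B>4$, then $p=0$ and $q=\bar B$. In any case $p\le e$ and $q\ge\bar B-e$. Thus $2p-q/2\le g$. **Q.E.D.**

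Because the weights are fixed, we can sum over time one pair at a time. Let
$$\lambda_k=\frac{k\psi_k}{768},\qquad D_k(x)=\sup_{n\ge1}\Big(|\xi_n(x)|-\frac{\lambda_k}n\Big)_+.$$

**Lemma 4.5** *On $\mathcal E$, every pair satisfies $\sum_{k\le K}g_k\le3\sum_{k\le K}D_k+O(XH^3m^2)$.*

**Proof:** Let $n_0=\lceil384^2Hm\rceil$, and let $J$ be the last episode $k\le K$ with $n_k<n_0$. The negative terms of $\sum_kg_k$ supply a credit of $\frac12\sum_{k\le K}\bar B_k$. We set half of it against the positive terms with $k\le J$, and half against the others.

By Lemma 4.1(2), at most $4n_0\sqrt{XJ}$ episodes $k\le J$ have $B_k\le4$. Their positive terms sum to at most $36n_0\sqrt{XJ}$. If $J\le Xn_0^2$, this is $O(Xn_0^2)$. Otherwise $b_J=1/H$, and by Lemma 4.1(3) half of the credit is at least $J/(64H)$. The difference is then at most
$$36n_0\sqrt{XJ}-\frac J{64H}=O(XHn_0^2).$$

Only $O(Xm^2)$ episodes have $\lambda_k<m$, and each contributes at most 9. Consider an episode $k>J$ with $\lambda_k\ge m$. Since $n_k\ge n_0$, on $\mathcal E$ we have $e_k\le1/(192H)$. We also have
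$$e_k\le D_k+\frac{2\lambda_k}{n_k}\le D_k+\frac{k\psi_k}{192(n_k+1)}.$$
Together these give $3e_k\le3D_k+b_k/64$. By Lemma 4.1(4), the second half of the credit covers $\sum_kb_k/64$. **Q.E.D.**

**Theorem 4.6** *In every episodic MDP, and for every $K$, incremental planning has regret*
$$R_K=O\Big(\sqrt{XK}+XH^6\Gamma^2\ln^2(2XK)\Big).$$

**Proof:** We may assume $K\ge X$, since $R_K\le K$. The complement of $\mathcal E$ contributes at most 1 to the regret. The variables $C_k$ and $D_k$ are nonnegative, so Lemmas 4.3–4.5 give
$$R_K\le1+6\sum_kEC_k+6\sum_k\sum_x\mu^*(x)ED_k(x)+O(XH^4m^2).$$
By Lemmas 4.2 and 2.2, the double sum is at most
$$\sum_{k\le K}\Big(\frac2{\lambda_k}+2He^{-\lambda_k}\Big)=O(\sqrt{XK}+HX).$$

The quantity $\sum_kEC_k$ is the expected sum of $B_k(x)+e_k(x)$ over all executions. By Lemma 4.1(1), the promotions contribute at most $X\sum_k\psi_k\le2\sqrt{XK}$.

A pair is executed at most once in an episode, so its executions see distinct values of $n_k$. Write $|\xi_n|\le\theta\sigma^2+(|\xi_n|-\theta\sigma^2)_+$. By Lemmas 2.2 and 4.2, the errors contribute at most
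$$3X+Xm(1+\ln K)+\theta K+18X/\theta.$$
Take $\theta=\sqrt{X/K}$. **Q.E.D.**

## 5 Incremental Planning in Changing MDPs

Now episode $k$ takes place in an MDP $M_k$. The sequence $M_1,\dots,M_K$ is fixed in advance and unknown to the agent. Its members share their states, actions and start state, and $\Gamma$ bounds the number of successors of a pair in each of them.

We compete with any fixed sequence of policies $\pi_1^*,\dots,\pi_K^*$, for example the optimal ones. Let $V_k^*$ and $\mu_k^*$ be the value function and execution probabilities of $\pi_k^*$ in $M_k$. The regret $R_K$ is $\sum_kV_k^*(s_1)$ minus the agent's expected total reward.

**Definition 5.1** *A piece $(x,I)$ consists of a pair $x$ and a maximal interval $I$ of episodes in which the outcome distribution of $x$ is constant. Its weight is $\max_{k\in I}\mu_k^*(x)$. The sum of the weights of all pieces is denoted by $\Lambda$.*

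For a fixed MDP and a fixed policy, $\Lambda=H$. More generally, suppose that the episodes split into $L$ intervals, in each of which the competing policy is fixed and the pairs it can execute do not change. Then $\Lambda\le HL$, regardless of what happens to the other pairs.

We keep the promotion rule, with a constant increment $\psi>0$, and change the estimation in two ways. First, empirical averages are replaced by a version of the forecaster of Hazan and Seshadhri [12].

Encode an outcome as a vector $z$ consisting of the reward and the indicator vector of the next state. These vectors lie in a convex set of squared diameter at most 3. For a sequence $z_1,z_2,\dots$ and $i<n$, let $p_{i,n}$ be the average of $z_i,\dots,z_{n-1}$. Let $p_{n,n}$ be a fixed point of the set. The forecast $\hat z_n$ is the average of $p_{1,n},\dots,p_{n,n}$ with weights proportional to
$$w_{i,n}=\exp\Big(\frac16\sum_{j=i}^{n-1}\big(\|\hat z_j-z_j\|^2-\|p_{i,j}-z_j\|^2\big)\Big).$$
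The guarantee below is essentially that of [12]. We include its short proof.

**Lemma 5.2** *For every sequence of outcomes, all $i\le n\le K$, and every vector $\bar z$,*
$$\sum_{j=i}^n\big(\|\hat z_j-z_j\|^2-\|\bar z-z_j\|^2\big)\le9\ln K+3.$$

**Proof:** The function $p\mapsto\exp(-\|p-z\|^2/6)$ is concave where $\|p-z\|^2\le3$. Hence $\sum_{i\le n}w_{i,n+1}\le\sum_{i\le n}w_{i,n}$. Each new weight starts at 1, so $w_{i,n+1}\le n$. The loss of the forecasts therefore exceeds that of the points $p_{i,j}$ by at most $6\ln K$.

By the recursion for the sample variance, the loss of these running averages exceeds that of the best constant by exactly $\sum_{j=i}^n\|p_{i,j}-z_j\|^2/(j-i+1)$. This is at most $3(1+\ln K)$. **Q.E.D.**

The second change protects the agent from pairs that cannot be forecast. Each pair has a *balance* $u(x)$, initially 20, which records what the pair has delivered minus what it has promised. Its promise is reduced by $\zeta(x)=40/u(x)$. This device is related to defensive forecasting [21], and to the wealth-constrained bidders of [16].

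Let $(\hat r_k(x),\hat P_{k,x})$ be the current forecast for $x$. In episode $k$ the algorithm computes
$$Q_k(x)=\big[\hat r_k(x)+\hat P_{k,x}V_k-\zeta_k(x)+B_k(x)\big]_0^1,\qquad V_k(s)=\max_aQ_k(s,a),$$
where $[\cdot]_0^1$ truncates to $[0,1]$, and acts greedily.

A pair is *updated* in episode $k$ if it is executed and $Q_k(x)>0$. Its outcome $(r,s')$ is then given to its forecaster, and its promotion restarts at $B_{k+1}(x)=\psi$. Its balance becomes
$$u_{k+1}(x)=u_k(x)+\zeta_k(x)-\rho_k(x),\qquad\text{where }\ \rho_k(x)=\hat r_k(x)+\hat P_{k,x}V_k-r-V_k(s').$$
Every other pair keeps its forecast and balance, and is promoted by $\psi$. We call this algorithm *balanced incremental planning*.

Note that $|\rho_k|\le2$. A balance of at most 20 cannot decrease, and a larger one decreases by at most 2. So throughout the run,
$$18\le u\le20+5K,\qquad 0<\zeta\le20/9.\tag{4}$$

We first show that the agent receives what it plans for, up to the promotions.

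**Lemma 5.3** *On every run, the total reward is at least $\sum_{k\le K}V_k(s_1)-\psi XK-2X$.*

**Proof:** Since the agent is greedy, in episode $k$ we have
$$V_k(s_1)-\sum_hr_h=\sum_h\big(Q_k(x_h)-r_h-V_k(s_{h+1})\big).$$
A term with $Q_k(x_h)=0$ is nonpositive. Any other term belongs to an update, and is at most $B_k(x_h)+\rho_k(x_h)-\zeta_k(x_h)$.

Over all updates of one pair, the promotions sum to at most $\psi K$. The differences $\rho_k-\zeta_k$ sum to $20-u_{K+1}\le2$. **Q.E.D.**

Next we show that within a piece both the forecast error and the reduction $\zeta$ are small. Let $r_k(x)$ and $P_{k,x}$ refer to $M_k$, and let
$$d_k(x)=|\hat r_k(x)-r_k(x)|+\tfrac12\|\hat P_{k,x}-P_{k,x}\|_1\le2.$$
Since $V_k$ takes values in $[0,1]$,
$$\big|\hat r_k(x)+\hat P_{k,x}V_k-r_k(x)-P_{k,x}V_k\big|\le d_k(x).\tag{5}$$

**Lemma 5.4** *Let $(x,I)$ be a piece, and let $T$ be the set of episodes of $I$ in which $x$ is updated. Then*
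$$E\sum_{k\in T}\big(d_k(x)+\zeta_k(x)\big)^2=O(\Gamma\ln(2K)).$$

**Proof:** Whether an execution is an update is determined before its outcome is drawn. So are the forecast, $\zeta_k$ and $V_k$.

Let $\bar z$ be the mean outcome vector of $x$ during $I$. At an update with forecast $\hat z$, the conditional expectation of $\|\hat z-z\|^2-\|\bar z-z\|^2$ is $\|\hat z-\bar z\|^2$. Furthermore,
$$\tfrac12\|\hat P_{k,x}-P_{k,x}\|_1=\sum_{s'}\big(P_{k,x}(s')-\hat P_{k,x}(s')\big)_+,$$
and this sum has at most $\Gamma$ nonzero terms. By Cauchy–Schwarz, $d_k^2\le(\Gamma+1)\|\hat z-\bar z\|^2$. The updates in $T$ are consecutive inputs of the forecaster, so Lemma 5.2 gives
$$E\sum_{k\in T}d_k^2\le(\Gamma+1)(9\ln K+3).$$

By (4), at every update $(\zeta_k-\rho_k)^2\le20$ and $|\zeta_k-\rho_k|/u_k\le1/2$. We use $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, together with $1/u_k=\zeta_k/40$, to get
$$40\ln\frac{u_{k+1}}{u_k}\ge\frac{\zeta_k^2}2-\zeta_k\rho_k.$$
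By (5), the conditional mean of $\rho_k$ is at most $d_k$. So the right side has conditional mean at least $\zeta_k^2/2-\zeta_kd_k\ge\zeta_k^2/4-d_k^2$. The left side telescopes over $T$, and by (4) its sum is $O(\ln(2K))$. Therefore
$$E\sum_{k\in T}\zeta_k^2\le4E\sum_{k\in T}d_k^2+O(\ln(2K)),$$
and the lemma follows. **Q.E.D.**

It remains to bound the errors in the episodes between updates. An underestimate of size $y$ is erased by the promotion within $y/\psi$ episodes, and
$$\sum_{j\ge1}(y-j\psi)_+\le\frac{y^2}{2\psi}\qquad\text{for }y\ge0.\tag{6}$$
Inequality (6) converts squared prediction error into regret. Inverse gap weighting [2, 9, 10] achieves this with random actions, and promotion can be seen as its deterministic counterpart.

**Lemma 5.5** *We have $E\sum_{k\le K}\big(V_k^*(s_1)-V_k(s_1)\big)=O\big(\Gamma\Lambda\ln(2K)/\psi\big)$.*

**Proof:** Let $W_k=(V_k^*-V_k)_+$ and $f_k=(d_k+\zeta_k-B_k)_+$. For $x=(s,\pi_k^*(s))$ we claim that
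$$W_k(s)\le f_k(x)+P_{k,x}W_k.$$
If $Q_k(x)=1$, then $W_k(s)=0$. Otherwise $Q_k(x)$ is at least its untruncated value, and the claim follows from (5) and $V_k^*(s)=r_k(x)+P_{k,x}V_k^*$. Unrolling the claim and grouping by pieces gives
$$\sum_kW_k(s_1)\le\sum_k\sum_x\mu_k^*(x)f_k(x)\le\sum_{(x,I)}\Big(\max_{k\in I}\mu_k^*(x)\Big)\sum_{k\in I}f_k(x).$$

Fix a piece, and cut $I$ into runs after every update of $x$. Within a run, $d_k+\zeta_k$ is constant, and the promotion in its $j$-th episode is at least $j\psi$. By (6), the run contributes at most $(d_k+\zeta_k)^2/(2\psi)$ to $\sum_{k\in I}f_k(x)$.

Every run except possibly the last ends with an update, and the last contributes $O(1/\psi)$. By Lemma 5.4, $E\sum_{k\in I}f_k(x)=O(\Gamma\ln(2K)/\psi)$. The weights are not random and sum to $\Lambda$. **Q.E.D.**

Adding Lemmas 5.3 and 5.5 proves the following theorem.

**Theorem 5.6** *For every $\psi>0$, every sequence of MDPs and every sequence of competing policies, balanced incremental planning has regret*
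$$R_K\le\psi XK+2X+O\Big(\frac{\Gamma\Lambda\ln(2K)}\psi\Big).$$

Pieces of weight zero enter the proof only through Lemma 5.3, which holds on every run. Their outcomes may therefore be chosen by an adversary who sees the entire history.

**Corollary 5.7** *Given $\bar\Lambda\ge\Lambda$, the choice $\psi=\sqrt{\Gamma\bar\Lambda\ln(2K)/(XK)}$ gives*
$$R_K=O\Big(\sqrt{\Gamma X\bar\Lambda K\ln(2K)}\Big).$$

The term $2X$ is absorbed when $K\ge X$, and otherwise $R_K\le K\le\sqrt{XK}$.

For $K\ge LX$, concatenating $L$ independent hard bandit problems [4] gives $\Lambda\le L$ and forces regret $\Omega(\sqrt{XLK})$ on every algorithm. So the dependence on $X$, $\Lambda$ and $K$ is optimal up to the logarithm. We do not know whether the factor $\Gamma$ is necessary. The bounds of [22], which count all changes, do not have it.

## 6 The Price of Determinism

Theorem 5.6 trades an exploration cost of $\psi XK$ against a cost of about $1/\psi$ per change. We show that this tradeoff is forced on every deterministic strategy. As in [11], we hide the changes in periods in which an action is not sampled.

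Consider bandit problems, that is, one state, $H=\Gamma=1$ and $X\ge2$ actions. In the problem $M_0$, the first action always pays $1/2$ and the others always pay zero.

**Theorem 6.1** *Suppose that a deterministic strategy has regret at most $R$ over $K$ episodes of $M_0$, where $X\le R\le K/4$. For every integer $L\ge1$ there is a sequence of bandit problems with at most $2L$ changes, and with $\Lambda\le L+1$ for the optimal actions, on which the strategy has regret at least*
$$\frac K4\min\Big\{1,\frac{LX}{5R}\Big\}.$$

**Proof:** On $M_0$ the strategy takes a suboptimal action at most $2R$ times. So some suboptimal action $a$ is taken $n\le2R/(X-1)$ times. In particular, $n\le K/2$ and $n+1\le5R/X$.

The episodes in which $a$ is not taken form at most $n+1$ intervals, of total length at least $K/2$. Choose the $L$ longest, or all of them if there are fewer. Their total length is at least $\frac K2\min\{1,LX/(5R)\}$.

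Let $a$ pay 1 in the chosen intervals, and leave everything else as in $M_0$. By induction on the episodes, the strategy sees the same rewards and takes the same actions as before. It loses at least $1/2$ in every episode of these intervals. The only pieces of positive weight are the single piece of the first action and at most $L$ pieces of $a$. **Q.E.D.**

With $R=\psi XK$, the lower bound is $\min\{K/4,\ L/(20\psi)\}$. For bandits, this matches the tradeoff of Theorem 5.6 up to the logarithm.

In particular, a deterministic strategy with regret of order $\sqrt{XK}$ on fixed problems can be made to lose order $\min\{K,L\sqrt{XK}\}$ under $2L$ changes. A randomized strategy can guarantee order $\sqrt{XLK}$, up to logarithms, without knowing $L$ [5]. Thus promotion attains the optimal rate without randomization in a fixed MDP, while adapting to an unknown number of changes requires randomization.
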